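# Covariate balancing with normal measurement error: the degree of the logit determines the minimax exponent of the average treatment effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropy balancing of covariate means can be corrected for classical measurement error, and the corrected estimator is root-$n$ consistent when the logit of the propensity score is linear. We determine what is possible for every other propensity score. Assume normal errors with known covariance, bounded outcomes, overlap, and error-prone covariates whose density is bounded above and below on a convex body. We prove that the minimax risk for the average treatment effect is $n^{-1/\max(2,k)+o(1)}$, where $k$ is the degree of the logit as a polynomial in the error-prone covariates. If the logit is not a polynomial, as in a probit model, no polynomial rate is attainable, even when the propensity score is known. The exact root-$n$ rate requires a logit that is at most quadratic, with curvature below an explicit threshold. For parametric polynomial logits with unknown coefficients, we construct a corrected entropy balancing estimator that attains the optimal exponent and is doubly robust for the effect on the treated. For $k\ge2$, the coefficients themselves and a constant treatment effect have minimax risk $n^{-2/(k+2)+o(1)}$. We also find both exponents for a class of non-normal errors.

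## 1 Introduction

Weighting removes confounding in an observational study by making the covariate distributions of the treated and control groups agree. The weights can be computed from a fitted propensity score (Rosenbaum and Rubin, 1983), or chosen to equalize covariate moments directly (Hainmueller, 2012; Imai and Ratkovic, 2014). Entropy balancing (EB) is a method of the second kind. It implicitly fits a logistic propensity score model and is doubly robust (Zhao and Percival, 2017). It is often applied to variances, interactions and third moments as well as means, which corresponds to a polynomial logit.

Weights that balance mismeasured covariates need not balance the true ones. McCaffrey, Lockwood and Setodji (2013) and Lockwood and McCaffrey (2016) showed that a weight is valid if it is conditionally unbiased for the inverse propensity score. Wen and Yan (2024) corrected EB for additive error. They balance the means of the covariates, and their estimator is doubly robust and root-$n$ consistent under a linear logit. Their argument uses the fact that the exponential of a linear function factorizes over the true covariate and the error. That factorization fails once a square is balanced or the link is changed.

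Other parts of the measurement error literature suggest an obstruction. Stefanski (1989) showed that, under normal errors, conditionally unbiased estimation is essentially confined to entire functions. This does not exclude estimators with small bias. Taupin (2001), Butucea and Taupin (2008) and Butucea and Comte (2009) related attainable rates for nonlinear regression and linear functionals to the decay of Fourier transforms. Root-$n$ estimators are available for linear logistic regression (Stefanski and Carroll, 1987; Huang and Wang, 2001), and Tsiatis and Ma (2004) gave a general semiparametric construction, illustrated with a quadratic logit. Recent work relaxes knowledge of the error law through a linear outcome model (Miles, Valeri and Coull, 2024) or normal covariates (Yang and Wu, 2026). We know of no result that identifies the propensity scores under which a treatment effect can be estimated at a polynomial rate.

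This article gives such a result, for bounded covariates and outcomes and a known error law. There are three contributions, which we state here for normal errors.

First, we find the minimax exponent of the average treatment effect for every measurable propensity score satisfying overlap. The only possible exponents are
$$\tfrac12,\ \tfrac13,\ \tfrac14,\ \ldots\quad\text{and}\quad 0 .$$
The exponent is positive exactly when the logit is a polynomial of bounded degree in the error-prone covariates. The propensity scores that underlie EB of moments are therefore the only ones that permit a polynomial rate. We also give criteria for the exact root-$n$ rate and for the existence of nonnegative balancing weights.

Second, we correct EB for moments of any fixed order. The estimator is doubly robust, needs no model for the covariate distribution, and attains the optimal exponent.

Third, we show that the coefficients of a logistic regression of degree $k\ge2$ have minimax exponent $2/(k+2)$, as does a constant treatment effect. In particular, cubic logistic regression has no estimator that is root-$n$ consistent uniformly over covariate densities.

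Several tools are borrowed. Unbiased estimation of an approximating polynomial comes from Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). The duality between two-point bounds and the bias–variance trade-off comes from Donoho and Liu (1991) and Polyanskiy and Wu (2019). The main additional ingredients are Lemmas 4 and 5. They are quantitative versions of Hadamard's theorem on zero-free entire functions and of the classical Wronskian bound for rational approximation of exponentials.

Section 2 gives the setup. Section 3 describes the limits imposed by measurement error, Section 4 constructs the estimators, and Section 5 concludes. All proofs are in the Supplementary Material.

## 2 Notation and Preliminary

Consider $n$ independent copies of $(T,Z,Y)$, where $T$ is a binary treatment, $Y$ is an outcome and $Z=(X,U)$. The vector $X\in\mathbb R^p$ is error-prone. The covariate $U$ is measured accurately and may be absent. Write
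$$\pi(z)=\Pr(T=1\mid Z=z),\qquad r=\frac{\pi}{1-\pi},\qquad m_t(z)=E(Y\mid T=t,Z=z).$$
Under strong ignorability, the average treatment effect (ATE) is $E\{m_1(Z)-m_0(Z)\}$. The average effect on the treated (ATT) is the same expectation given $T=1$.

We assume throughout that $|Y|\le1$, that $c_0\le\pi\le1-c_0$ for some $c_0>0$, and that $X$ lies in a compact convex set $\mathcal X$ with the origin in its interior. Let $\mu$ be the product of the uniform distribution on $\mathcal X$ and an arbitrary fixed distribution $\nu$ for $U$. We write $L=\log n$.

### 2.1 Covariate balancing framework

Fix $k\ge1$. Let $b(z)$ be a finite vector of balancing functions that are linearly independent in $L^2(\mu)$. Each is a polynomial of degree at most $k$ in $x$ whose coefficients are bounded measurable functions of $u$. All monomials in $x$ of degree $0,\dots,k$ are included.

Without measurement error, the population version of EB solves
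$$\Psi(\theta):=E\big[\{(1-T)e^{\theta^\top b(Z)}-T\}\,b(Z)\big]=0 .$$
With $\theta_0$ denoting the solution, EB estimates
$$\tau_{EB}=E\big[\{T-(1-T)e^{\theta_0^\top b(Z)}\}Y\big]\big/\Pr(T=1).$$
This equals the ATT if either $\operatorname{logit}\pi$ or $m_0$ is linear in $b$.

Let $\Theta$ be a compact convex set with the origin in its interior. Let $\mathcal M$ be the set of laws that satisfy the standing assumptions and have $E(bb^\top)\succeq c_0I$ and $\theta_0\in\Theta$. Let $\mathcal M_{ps}\subset\mathcal M$ consist of the laws with $\operatorname{logit}\pi=\theta_0^\top b$. We take $c_0$ small enough that $\mathcal M_{ps}$ allows every $\theta_0\in\Theta$ together with every covariate law whose $\mu$-density lies in $[1/2,2]$.

### 2.2 Measurement error

We observe $(T,Z^*,Y)$, where $Z^*=(X^*,U)$ and $X^*=X+\epsilon$. The error $\epsilon$ is independent of $(T,Z,Y)$ and has known density $f$ and characteristic function $\varphi$. Let $\bar f(w)$ be the average of $f(w-x)$ over $x\in\mathcal X$. We say that the error has *order* $\lambda\in(1,\infty)$ if the following hold for some constant $C$.

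**(E1)** $|\varphi(t)|\ge C^{-1}\exp(-C|t|^{\lambda/(\lambda-1)})$ for all $t\in\mathbb R^p$.

**(E2)** $f$ extends to an entire function, and $\int|f(w-z)|^2/\bar f(w)\,dw\le C\exp(C|z|^\lambda)$ for all $z\in\mathbb C^p$.

Condition (E1) is the usual lower bound for supersmooth errors (Fan, 1991) and is used to construct estimators. Condition (E2) is used for the lower bounds.

Nonsingular normal errors have order $2$. So do finite mixtures of centred nonsingular normals, and normal errors with an added independent Laplace term. For $\lambda>2$, errors with independent symmetric stable coordinates of index $\lambda/(\lambda-1)$ have order $\lambda$. Section S1 verifies these examples.

### 2.3 Minimax risk

For a fixed measurable propensity score $\pi$, define
$$R_n(\pi)=\inf_{\hat\tau}\ \sup\ E|\hat\tau-\mathrm{ATE}|.$$
The supremum is over all laws with propensity score $\pi$, with $|Y|\le1$, and with a covariate $\mu$-density in $[1/2,2]$. The infimum is over all functions of the observed data, so the estimator may use $\pi$.

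The *degree* $k(\pi)$ is the smallest integer $k\ge0$ such that, for $\nu$-almost every $u$, $\operatorname{logit}\pi(\cdot,u)$ agrees almost everywhere on $\mathcal X$ with a polynomial of degree at most $k$. If there is no such integer, $k(\pi)=\infty$. The dependence on $u$ is unrestricted. Finally, put
$$a_k=\min\Big(\frac12,\frac{\lambda}{2k}\Big),\qquad \tilde a_k=\min\Big(\frac12,\frac{\lambda}{k+\lambda}\Big),$$
with $a_0=1/2$ and $a_\infty=0$.

## 3 Impact of Measurement Error

Section 3.1 determines the minimax exponent. Section 3.2 takes normal errors and asks when two features of first-moment corrected EB survive: the root-$n$ rate and nonnegative weights.

### 3.1 Treatment effect estimation

The following theorem is our main result. It assumes no smoothness or parametric form for $\pi$.

**Theorem 1.** *Suppose that the error has order $\lambda$. For every measurable $\pi$ with $c_0\le\pi\le1-c_0$,*
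$$R_n(\pi)=n^{-a_{k(\pi)}+o(1)} .$$
*If $k(\pi)<\infty$, the same formula holds for the minimax risk of the ATT.*

For normal errors the exponent is $1/\max\{2,k(\pi)\}$. It depends on neither the dimension nor the size of the error variance. The lower bound holds even if the covariate law is known.

A probit, complementary log-log or linear probability model with a nonzero coefficient on $X$ has $k(\pi)=\infty$. So does a logistic spline model with an active interior knot. In these models the ATE cannot be estimated at any polynomial rate, even along a subsequence of sample sizes. Without measurement error, a known propensity score gives the root-$n$ rate in all of them.

The theorem has a short explanation. Estimating the ATE requires approximately unbiased weights for both $r$ and $1/r$. The conditional mean of a square-integrable weight is an entire function of limited growth. If $r$ and $1/r$ are both entire of finite order, then $r$ has no zeros, and Hadamard's theorem makes $\log r$ a polynomial. The proof makes this argument quantitative.

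Two restrictions are essential. The ATT involves only $r$, so it does not force a polynomial logit: known polynomial odds give the root-$n$ rate under normal errors. Condition (E2) also cannot be dropped. For scalar Laplace errors of scale $\sigma$, the weight $r-\sigma^2r''$ is conditionally unbiased for any smooth $r$, after extending $r$ to have compact support.

The next result shows that a smoothness assumption on the outcome does not improve the exponent.

**Proposition 1.** *Suppose that the error has order $\lambda$ and that $U$ is absent. Restrict the supremum in $R_n(\pi)$ to laws under which $m_0$ and $m_1$ have all partial derivatives up to a fixed order bounded by one. If the resulting risk is $O(n^{-\beta})$, then $\beta\le a_{k(\pi)}$.*

### 3.2 Root-$n$ estimation and covariate imbalance

Let $\epsilon\sim N(0,\Sigma)$ with $\Sigma$ nonsingular. Suppose that $P(x,u)$ is at most quadratic in $x$, with Hessian $H(u)$. We call the operator norm
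$$\kappa(u)=\|\Sigma^{1/2}H(u)\Sigma^{1/2}\|$$
its *curvature*. When $\kappa(u)<1$, define the positive weight
$$w_P=\det(I+\Sigma H)^{-1/2}\exp\Big\{P-\tfrac12(\nabla_xP)^\top(\Sigma^{-1}+H)^{-1}\nabla_xP\Big\},\tag{1}$$
evaluated at $Z^*$. For $P$ linear in $Z$, it is proportional to the corrected EB weight of Wen and Yan (2024).

Let $Z\sim\mu$. We say that the controls can be *positively reweighted* if there are nonnegative weights $w_i$, computed from $\{(T_j,Z_j^*)\}_{j\le n}$ and summing to one over the controls, such that
$$\sum_{i:T_i=0}w_i\,g(Z_i)\ \xrightarrow{p}\ E\{g(Z)\mid T=1\}$$
for every bounded measurable $g$. The definition for the treated exchanges the two groups.

**Theorem 2.** *Suppose that the error is normal, and let $\kappa$ refer to $\operatorname{logit}\pi$.*

*(1) If $R_n(\pi)=O(n^{-1/2})$, then $k(\pi)\le2$ and $\kappa(u)<1$ for almost every $u$. Conversely, if $k(\pi)\le2$ and $\operatorname{ess\,sup}\kappa<1$, then $R_n(\pi)=O(n^{-1/2})$.*

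*(2) Both groups can be positively reweighted if and only if $k(\pi)\le2$ and $\kappa(u)\le1$ for almost every $u$. If $3\le k(\pi)<\infty$, neither group can be.*

When the Hessian does not depend on $u$, part (1) is a necessary and sufficient condition. For example, take the logit $\theta_0+\theta_1x+\theta_2x^2$ and error variance $\sigma^2$. The ATE is root-$n$ estimable exactly when $2|\theta_2|\sigma^2<1$.

By part (2), under a cubic logit every nonnegative weighting of the controls leaves some function of the true covariates imbalanced. Weights that restore balance must sometimes be negative.

## 4 Covariate Balancing with Measurement Error Correction

We now take the propensity score to be unknown. Section 4.1 corrects polynomials of slowly growing degree. Section 4.2 applies this correction to EB. Section 4.3 gives a second estimator for the coefficients and for a constant effect.

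### 4.1 Corrected polynomials

The following lemma bounds the cost of recovering a monomial from its noisy version.

**Lemma 1.** *Assume (E1) and fix $k\ge1$. There are real functions $h_\alpha$, indexed by multi-indices with $|\alpha|\le kL/\log L$, such that uniformly in $\alpha$ and $x\in\mathcal X$,*
$$|Eh_\alpha(x+\epsilon)-x^\alpha|\le n^{-1+o(1)},\qquad \{Eh_\alpha(x+\epsilon)^2\}^{1/2}\le n^{o(1)}L^{|\alpha|/\lambda}.$$
*For normal errors one may take the Hermite polynomials $h_\alpha(w)=E(w+i\epsilon)^\alpha$, which are exactly unbiased.*

For $Q(x,u)=\sum_\alpha q_\alpha(u)x^\alpha$, define the corrected version
$$Q^\sharp(Z^*)=\sum_\alpha q_\alpha(U)h_\alpha(X^*).$$
Below, $\mathbb P_n$ denotes the sample average. Effect estimates are truncated to $[-2,2]$, and are set to zero if a denominator vanishes.

### 4.2 Corrected entropy balancing: moments of any order

Let $e_d(t)=\sum_{j\le d}t^j/j!$ with $d=\lceil a_kL/\log L\rceil$. Let $\hat\theta$ minimize over $\Theta$ the norm of
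$$\Psi_n(\theta)=\mathbb P_n\big[(1-T)\{e_d(\theta^\top b)\,b\}^\sharp-Tb^\sharp\big].$$
With $n_1=\sum_iT_i$, define
$$\hat w_i=\frac{\{e_d(\hat\theta^\top b)\}^\sharp(Z_i^*)}{n_1},\qquad \hat\tau=\frac1{n_1}\sum_{i:T_i=1}Y_i-\sum_{i:T_i=0}\hat w_iY_i .$$

The following theorem shows that this estimator recovers the target of error-free EB, whether or not either working model is correct.

**Theorem 3.** *(1) Under (E1),*
$$\sup_{\mathcal M}E\big(|\hat\theta-\theta_0|+|\hat\tau-\tau_{EB}|\big)\le n^{-a_k+o(1)} .$$
*In particular, $\hat\tau$ estimates the ATT at this rate if either $\operatorname{logit}\pi$ or $m_0$ is linear in $b$. If (E2) also holds, no estimator of the ATT has a larger exponent over $\mathcal M_{ps}$.*

*(2) Suppose that the error is normal, that $k\le2$, and that the curvature of $\theta^\top b$ is at most $1-c$ for some $c>0$, all $\theta\in\Theta$ and all $u$. Use the Hermite correction for $b^\sharp$, and replace $\{e_d(\theta^\top b)\}^\sharp$ and $\{e_d(\theta^\top b)b\}^\sharp$ by $w_{\theta^\top b}$ and $\nabla_\theta w_{\theta^\top b}$. Then the weights are positive and the bound in part (1) improves to $O(n^{-1/2})$.*

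The weights do not use the outcomes, so the theorem can be applied with $Y=g(Z)$. It follows that each component of the unobserved vector $b(Z)$ is balanced at the stated rate. Under $\mathcal M_{ps}$, the same is true of each bounded function of $Z$.

Under $\mathcal M_{ps}$, exchanging the groups and replacing $\Theta$ by $-\Theta$ gives an estimate of the effect on the controls. Averaging the two estimates with the group proportions then estimates the ATE at the same rate.

### 4.3 Padé balancing: coefficients and constant effects

The rate in Theorem 3 is limited by the need to reach a prescribed target population. To estimate $\theta_0$ or a constant effect, it suffices to make the two groups resemble each other. We may then reweight both groups, which amounts to approximating the odds by a ratio of polynomials.

Let
$$N_d(t)=\sum_{j=0}^d\frac{d!\,(2d-j)!}{(2d)!\,(d-j)!}\,\frac{t^j}{j!},$$
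so that $N_d(t)/N_d(-t)$ is the diagonal Padé approximant of $e^t$. Take $d=\lceil\tilde a_kL/(2\log L)\rceil$ and put
$$S_\theta=(1-T)N_d(\theta^\top b)-TN_d(-\theta^\top b).$$
Let $\tilde\theta$ minimize $|\mathbb P_n(S_\theta b)^\sharp|$ over $\Theta$, and define
$$\tilde\tau=-\,\mathbb P_n\big(YS_{\tilde\theta}^\sharp\big)\Big/\mathbb P_n\big[T\{N_d(-\tilde\theta^\top b)\}^\sharp\big].$$

As $d\to\infty$, $N_d(t)\to e^{t/2}$. The limiting equations are those of the exponential loss (Friedman, Hastie and Tibshirani, 2000), which is one of the balancing losses of Zhao (2019). A Taylor truncation of $e^{t/2}$ would have bias of order $C^d/d!$. The Padé polynomials have the same degree and bias of order $C^d/(2d)!$. The next theorem shows that this gain is the largest possible.

**Theorem 4.** *Suppose that the error has order $\lambda$.*

*(1) The minimax risk $\inf_{\hat\theta}\sup_{\mathcal M_{ps}}E|\hat\theta-\theta_0|$ equals $n^{-\tilde a_k+o(1)}$, and $\tilde\theta$ attains it.*

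*(2) Over the laws in $\mathcal M_{ps}$ for which $m_1-m_0$ is a constant $\tau$, the minimax risk for $\tau$ equals $n^{-\tilde a_k+o(1)}$, and $\tilde\tau$ attains it.*

For normal errors, Theorems 1, 3 and 4 give the following exponents.

| Degree of the logit | 1 or 2 | 3 | 4 | $k\ge2$ |
|---|---|---|---|---|
| ATE and ATT | $1/2$ | $1/3$ | $1/4$ | $1/k$ |
| Coefficients and constant effect | $1/2$ | $2/5$ | $1/3$ | $2/(k+2)$ |

## 5 Conclusion

Under normal measurement error, the form of the propensity score decides how accurately confounding can be removed. For bounded covariates and outcomes, a polynomial rate for the ATE is available exactly when the logit is polynomial in the error-prone covariates. The root-$n$ rate and the positive weights of Wen and Yan (2024) extend to second moments below a curvature threshold, and both are lost at third moments. For a parametric logit of any degree, corrected EB with signed weights still attains the best exponent.

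The results are asymptotic. The $n^{o(1)}$ factors may be substantial at practical sample sizes, and we have not studied the estimators numerically. Sharp forms of these factors, confidence intervals for $k\ge3$, and error laws estimated from replicates are left for future work.

## Supplementary Material

The positive constants $c$ and $C$ may change from line to line. The symbol $\int_{\mathcal X}$ denotes the average over $\mathcal X$.

### S1 Examples of errors of order $\lambda$

Condition (E1) is immediate in each example, so we check (E2).

For normal errors, $\int|f(w-z)|^2/f(w)\,dw=\exp(|\Sigma^{-1/2}z|^2)$. Also $\bar f\ge cf$, by Jensen's inequality applied to the average of $f(w-x)/f(w)$ over a small ball about the origin. This gives (E2).

By the Cauchy–Schwarz inequality, adding an independent term to a normal error does not increase the integral in (E2). This covers the Laplace example. It also covers finite mixtures of nonsingular normals, which have a normal component.

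For a stable coordinate with index $s=\lambda/(\lambda-1)\in(1,2)$, two integrations by parts in the Fourier inversion formula give
$$|f(w-z)|\le Ce^{C|z|^\lambda}(1+|w|)^{-2}.$$
The stable density satisfies $f(w)\ge c(1+|w|)^{-1-s}$, and $(1+|w|)^{s-3}$ is integrable. Multiplying over coordinates gives (E2).

### S2 Corrected polynomials

**Proof of Lemma 1.** Put $J=\lceil(k+\lambda)L/\log L\rceil$ and $\ell=L^{1/\lambda}$. Note that $C^J=n^{o(1)}$. Let $V_J$ be the Taylor polynomial of degree $J$ of $(y/\sin y)^{2J}$, and let
$$\chi(y)=(\sin y/y)^{2J}V_J(y).$$
Cauchy's estimate on the unit disc bounds the coefficients of $V_J$ by $C^J$. Hence
$$|\chi(y)-1|\le C^J|y|^J\quad(|y|\le1),\qquad |\chi(y)|\le C^J(1+|y|)^{-J}\quad(y\in\mathbb R).$$

Let $g_\alpha(x)=x^\alpha\prod_{j\le p}\chi(x_j/\ell)$. On $\mathcal X$ it differs from $x^\alpha$ by at most $C^J\ell^{-J}\le n^{-1+o(1)}$. For large $n$ we have $|\alpha|\le J-2$, so its $L^1(\mathbb R^p)$ norm is at most $n^{o(1)}\ell^{|\alpha|}$. By the Paley–Wiener theorem, its Fourier transform $\hat g_\alpha$ is supported in $[-2J/\ell,2J/\ell]^p$. Since $(J/\ell)^{\lambda/(\lambda-1)}=o(L)$, condition (E1) gives $1/|\varphi|\le n^{o(1)}$ on this cube. Therefore
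$$h_\alpha(w)=(2\pi)^{-p}\int e^{it^\top w}\,\hat g_\alpha(t)/\varphi(t)\,dt$$
is real, is bounded by $n^{o(1)}\ell^{|\alpha|}$, and satisfies $Eh_\alpha(x+\epsilon)=g_\alpha(x)$.

For normal errors, let $\epsilon'$ be an independent copy of $\epsilon$. The law of $\epsilon+i\epsilon'$ is invariant under multiplication by complex numbers of modulus one, so $E(x+\epsilon+i\epsilon')^\alpha=x^\alpha$. By Jensen's inequality, the second moment of $h_\alpha(x+\epsilon)$ is at most $E|x+\epsilon+i\epsilon'|^{2|\alpha|}\le(C|\alpha|+C)^{|\alpha|}$. ∎

**Lemma 2.** *Assume (E1). Let $0<a\le1/2$ and $d=\lceil aL/\log L\rceil$. Let $G(t)=\sum_{j\le d}c_jt^j$ with $|c_j|\le1/j!$, and let $V$ be a function of $(T,Y)$ with $|V|\le1$. Then, uniformly over all laws with $X\in\mathcal X$,*
$$E\sup_{\theta\in\Theta}\Big|\mathbb P_n\big[V\{G(\theta^\top b)b\}^\sharp\big]-E\big[VG(\theta^\top b)b\big]\Big|\le n^{-1/2+a(k/\lambda-1)_++o(1)} .$$
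*This uses only that $\Theta$ is bounded and that the components of $b$ have degree at most $k$ and bounded coefficients.*

**Proof.** Expand each component of $(\theta^\top b)^jb$ into at most $C^{j+1}$ terms. Each term is a monomial in $\theta$, times a function of $u$ bounded by $C^{j+1}$, times a monomial in $x$ of degree at most $k(j+1)$. Take the supremum over $\theta$ term by term. Lemma 1 bounds the bias and standard deviation of each remaining average. The left side is thus at most
$$n^{o(1)}\sum_{j\le d}\frac{C^j}{j!}\big(n^{-1}+n^{-1/2}L^{k(j+1)/\lambda}\big).$$
For $j\le d$, we have $C^j\le n^{o(1)}$, $L^j/j!\le L^d/d!=n^{o(1)}$, and $L^{j(k/\lambda-1)}\le n^{a(k/\lambda-1)_++o(1)}$. ∎

### S3 Three lemmas on entire functions

In this section the functions depend on $L$, which tends to infinity along an arbitrary sequence. We say that an entire function $F$ on $\mathbb C^p$ has *growth* $(\gamma,\rho)$ if
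$$|F(z)|\le\exp\{\gamma L+o(L)+C|z|^\rho\}\quad\text{for all }z,$$
where $C$ is fixed and the $o(L)$ term does not depend on $z$.

We use two elementary bounds. First, suppose that $|F(z)|\le Me^{C|z|^\rho}$, and let $F_j$ be the homogeneous part of $F$ of degree $j\ge1$. Cauchy's estimate at radius $j^{1/\rho}$ gives
$$\sup_{|z|\le R}|F_j(z)|\le M(CRj^{-1/\rho})^j.\tag{S1}$$
Second, if $Q$ is a polynomial of degree at most $D$ and $R\ge1$, then
$$\sup_{|z|\le R}|Q(z)|\le(CR)^{D+1}\int_{\mathcal X}|Q|.\tag{S2}$$
To see (S2), expand $Q$ in orthonormal tensor Legendre polynomials on a cube inside $\mathcal X$. There are at most $C^{D+1}$ terms. Each coefficient is at most $C^{D+1}\int_{\mathcal X}|Q|$, and each basis polynomial is at most $(CR)^{D+1}$ on the ball.

The first lemma shows that smallness on $\mathcal X$ spreads to a growing complex ball.

**Lemma 3.** *Let $F$ have growth $(\gamma,\rho)$, and suppose that $\int_{\mathcal X}|F|\le e^{-\beta L+o(L)}$, where $\beta,\gamma\ge0$. For fixed $s\in[0,1/\rho)$ and $C_1\ge1$,*
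$$\sup_{|z|\le C_1L^s}|F(z)|\le\exp\big[\{-\beta+\rho s(\beta+\gamma)\}L+o(L)\big].$$

**Proof.** If $\beta=\gamma=0$, the growth bound gives the claim. Otherwise, split the Taylor series of $F$ at degree $D=\lceil\rho(\beta+\gamma)L/\log L\rceil$. By (S1), the tail is bounded on the stated ball by
$$e^{\gamma L+o(L)}L^{(s-1/\rho)D}=\exp\{\gamma L-(1-\rho s)(\beta+\gamma)L+o(L)\},$$
which is the claimed bound.

Apply this tail bound with $s=0$ to a ball containing $\mathcal X$. It shows that the polynomial part has average modulus at most $e^{-\beta L+o(L)}$ on $\mathcal X$. Now apply (S2), noting that $(CL^s)^{D+1}=\exp\{\rho s(\beta+\gamma)L+o(L)\}$. ∎

The second lemma forces the logit to be a polynomial.

**Lemma 4.** *Let $r$ be a fixed positive measurable function on $\mathcal X$, bounded above and away from zero. Suppose that $A$ and $B$ have growth $(\gamma,\lambda)$ with $\gamma\ge0$, and that for some $\beta>0$,*
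$$\int_{\mathcal X}|A-r|+\int_{\mathcal X}|B-1/r|\le e^{-\beta L+o(L)}.$$
*Then $\log r$ agrees almost everywhere with a polynomial.*

**Proof.** Since $\int_{\mathcal X}|B|$ is bounded, Lemma 3 gives $\sup_{\mathcal X}|B|\le e^{o(L)}$. The identity $AB-1=(A-r)B+r(B-1/r)$ then gives $\int_{\mathcal X}|AB-1|\le e^{-\beta L+o(L)}$.

Choose $s\in(0,1/\lambda)$ with $\lambda s(\beta+2\gamma)<\beta$. By Lemma 3, eventually $|AB-1|\le1/2$ on the ball $|z|\le2L^s$. Hence $A$ has a holomorphic logarithm $G$ on this ball. The growth bounds and the inequality $|AB|\ge1/2$ give $|\operatorname{Re}G|\le CL$ there.

For a unit vector $v$ and $j\ge1$, the $j$th Taylor coefficient of $t\mapsto G(tv)$ equals $2L^{-sj}$ times the $j$th Fourier coefficient of its real part on $|t|=L^s$. Thus $|G_j(v)|\le CL^{1-sj}$. The terms with $j>1/s$ therefore sum to $o(1)$ uniformly on $\mathcal X$.

It follows that $\log|A|$ is within $o(1)$ on $\mathcal X$ of a real polynomial of degree at most $1/s$. Moreover, $\log|A|\to\log r$ in measure. A finite-dimensional space of functions is closed under convergence in measure, which proves the lemma. ∎

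The third lemma gives the sharp exponents. Its proof uses the following minimum modulus theorem (Levin, 1964, Chapter I, Theorem 11). Let $F$ be holomorphic on $|t|\le2eR$ with $F(0)=1$, and let $0<\eta<1$. Then, on $|t|\le R$ and outside discs whose radii sum to at most $4\eta R$,
$$\log|F(t)|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\log\max_{|t|\le2eR}|F(t)| .\tag{S3}$$

**Lemma 5.** *Let $P$ be a fixed real polynomial of degree $k>\lambda$. Let $A$ and $B$ have growth $(\gamma_1,\lambda)$ and $(\gamma_2,\lambda)$, with $\gamma_1,\gamma_2\ge0$. Suppose that for some $\beta>0$,*
$$\int_{\mathcal X}|B|=1,\qquad\int_{\mathcal X}|A-e^PB|\le e^{-\beta L+o(L)}.$$
*Then $\beta(k-\lambda)\le\lambda(\gamma_1+\gamma_2)$.*

**Proof.** Put $\gamma=\gamma_1+\gamma_2$ and suppose that the conclusion fails. Then there is $s\in(1/k,1/\lambda)$ with $\lambda s(\beta+\gamma)<\beta$. Put $R=L^s$.

*Step 1: a Wronskian is small on a large ball.* Let $\mathcal E=A-e^PB$, which has growth $(\gamma,k)$. By Lemma 3, on every fixed ball,
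$$|B|\le e^{o(L)},\qquad|\mathcal E|\le e^{-\beta L+o(L)}.$$
Choose a real unit vector $v$ at which the top-degree form of $P$ does not vanish. Let a prime denote differentiation in the direction $v$, and set
$$W=A'B-AB'-P'AB=\mathcal E'B-\mathcal EB'-P'\mathcal EB .$$
By Cauchy's estimate, the first expression has growth $(\gamma,\lambda)$, and the second is at most $e^{-\beta L+o(L)}$ on $\mathcal X$. Lemma 3 and the choice of $s$ give $|W|\le e^{-cL}$ on $|z|\le3R$.

*Step 2: $AB$ is not small on some circle.* Choose $x_L\in\mathcal X$ with $|B(x_L)|\ge1$. The bound on $\mathcal E$ gives $|A(x_L)|\ge c$. Put
$$F(t)=(AB)(x_L+tv),\qquad M(y)=\log\max_{|t|\le y}|F(t)|.$$
By Hadamard's three-circles theorem, $M$ is convex in $\log y$. Also $M\ge-C$ and $M(L^{1/\lambda})\le CL$. Since $s<1/\lambda$, convexity gives
$$M(20R)-M(R)\le CL/\log L .$$

Let $t_0$ be a point with $|t_0|=R$ at which $\log|F|=M(R)$. Apply (S3) to $F(t_0+\cdot)/F(t_0)$, with radius $3R$ and $\eta=1/48$. The disc involved lies within $|t|\le20R$, and the exceptional discs have total diameter at most $R/2$. Some circle $|t|=y$ with $y\in[R,2R]$ avoids them. On that circle, $|F|\ge e^{-o(L)}$.

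*Step 3: contradiction.* At the points $x_L+tv$ with $|t|=y$,
$$\Big|\frac{A'}{A}-\frac{B'}{B}-P'\Big|=\frac{|W|}{|AB|}\le e^{-cL+o(L)} .$$
Integrating along the circle shows that $\log|A/B|-\operatorname{Re}P$ has oscillation $o(1)$ there. The growth bounds and Step 2 show that $\log|A|$ and $\log|B|$ are both $O(L)$ in absolute value on the circle. So $\operatorname{Re}P$ has oscillation $O(L)$.

However, $t\mapsto P(x_L+tv)$ has a fixed nonzero coefficient of $t^k$. Its real part therefore oscillates on the circle by at least $cR^k=cL^{sk}$. Since $sk>1$, this is a contradiction. ∎

### S4 Proofs of Theorem 1 and Proposition 1

Write $\pi_1=\pi$ and $\pi_0=1-\pi$.

**Upper bound in Theorem 1.** If $k(\pi)=\infty$, the bound $R_n\le2$ suffices. Otherwise let $k=\max\{1,k(\pi)\}$, so that $a_k=a_{k(\pi)}$, and let $P=\operatorname{logit}\pi$. The coefficients of $P(\cdot,u)$ are bounded measurable functions of $u$, because $P$ is bounded. With $d=\lceil a_kL/\log L\rceil$, use the estimator
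$$\mathbb P_n\big[TY\{1+e_d(-P)\}^\sharp-(1-T)Y\{1+e_d(P)\}^\sharp\big].$$
We have $1/\pi_1=1+e^{-P}$ and $1/\pi_0=1+e^P$. Replacing the exponential by $e_d$ causes an error of at most $C^d/d!=n^{-a_k+o(1)}$. Lemma 2, with $b=(1,P)$, bounds the remaining error by the same quantity, because
$$-\tfrac12+a_k(k/\lambda-1)_+=-a_k.\tag{S4}$$
For the ATT, the same argument applies to the truncated ratio $\mathbb P_n[TY-(1-T)Y\{e_d(P)\}^\sharp]/\mathbb P_nT$.

**Lower bound in Theorem 1.**

*Step 1: duality.* For a real function $h(w,u)$, put
$$\|h\|^2=\iint h^2\,\bar f\,dw\,d\nu,\qquad Kh(z,u)=\int h(w,u)f(w-z)\,dw .$$
Then $\|Kh\|_{L^1(\mu)}\le\|h\|$. By (E2), the Cauchy–Schwarz inequality and Morera's theorem, $Kh(\cdot,u)$ is entire whenever $h(\cdot,u)\in L^2(\bar f)$, and
$$|Kh(z,u)|\le C\,\|h(\cdot,u)\|_{L^2(\bar f)}\,e^{C|z|^\lambda}.\tag{S5}$$
For bounded $\psi(x,u)$, write $(\psi*f)(w,u)=\int_{\mathcal X}\psi(x,u)f(w-x)$ and
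$$\|\psi\|_*=\sup_{\|h\|\le1}\Big|\int\psi\,Kh\,d\mu\Big|=\Big\{\iint\frac{(\psi*f)^2}{\bar f}\,dw\,d\nu\Big\}^{1/2}.$$
Define the seminorm
$$\Delta_n(g)=\inf_h\big\{\|g-Kh\|_{L^1(\mu)}+n^{-1/2}\|h\|\big\}.$$
It satisfies $\Delta_n(g)\le\|g\|_{L^1(\mu)}$ and $\Delta_n(Kh)\le n^{-1/2}\|h\|$. By the Hahn–Banach theorem, for each $g\in L^1(\mu)$ there is $\psi$ with
$$|\psi|\le1,\qquad\|\psi\|_*\le n^{-1/2},\qquad\int\psi g\,d\mu=\Delta_n(g).\tag{S6}$$

*Step 2: two laws.* Let $Z\sim\mu$ and $Y\in\{-1,1\}$, with regressions $m_0$ and $m_1$. The observed density at $(t,w,u,y)$ is $\frac12\{\pi_t*f+y\,(\pi_tm_t)*f\}$. Its chi-squared divergence from the law with $m_0=m_1=0$ is at most
$$c_0^{-1}\big(\|\pi_0m_0\|_*^2+\|\pi_1m_1\|_*^2\big).\tag{S7}$$
If this is $O(1/n)$, the $n$-sample divergence is bounded. Le Cam's two-point inequality then bounds the risk below by a constant times the difference between the two values of the estimand.

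Take $\psi$ from (S6) with $g=1/\pi_t$, and set $m_t=c_0\psi/\pi_t$ and $m_{1-t}=0$. This gives $R_n\ge c\Delta_n(1/\pi_t)$. Constant regressions give $R_n\ge cn^{-1/2}$. Since $1/\pi_0=1+r$, $1/\pi_1=1+1/r$ and $\Delta_n(1)\le n^{-1/2}$, we obtain
$$n^{-1/2}+\Delta_n(r)+\Delta_n(1/r)\le CR_n(\pi).\tag{S8}$$
Taking $g=r$ and $t=0$ instead shows that the minimax risk for the ATT is at least $c\{n^{-1/2}+\Delta_n(r)\}$.

*Step 3: the degree.* It remains to prove the following claim.

> Let $0<\beta<1/2$. If $\Delta_n(r)+\Delta_n(1/r)\le n^{-\beta}$ for infinitely many $n$, then $\beta\le a_{k(\pi)}$. If $k(\pi)<\infty$, the bound on $\Delta_n(r)$ alone suffices.

Along these $n$ there are functions $h^\pm$ with
$$\|h^\pm\|\le2n^{1/2-\beta},\qquad\|Kh^\pm-r^{\pm1}\|_{L^1(\mu)}\le2n^{-\beta}.$$
Thin the sequence so that $\sum1/L<\infty$. By Markov's inequality and the Borel–Cantelli lemma, for almost every $u$ the same bounds eventually hold at that fixed $u$, with an extra factor $L$.

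Fix such a $u$. By (S5), the functions $Kh^\pm(\cdot,u)$ have growth $(1/2-\beta,\lambda)$. Lemma 4 shows that $\log r(\cdot,u)$ is a polynomial, of degree $k(u)$ say. This step is unnecessary if $k(\pi)<\infty$.

If $k(u)>\lambda$, apply Lemma 5 with $A=Kh^+(\cdot,u)$ and $B=1$. It gives $\beta\{k(u)-\lambda\}\le\lambda(1/2-\beta)$, that is, $k(u)\le\lambda/(2\beta)$. The last inequality also holds if $k(u)\le\lambda$. Hence $k(\pi)\le\lambda/(2\beta)$, which proves the claim and the theorem. ∎

**Proof of Proposition 1.** We may assume $\beta>0$. Constant regressions show that $\beta\le1/2$.

Fix $t$ and put $g=1/\pi_t$. Let $\Pi_D$ be the orthogonal projection in $L^2(\pi_t\,d\mu)$ onto the polynomials of degree at most $D$. In this inner product, setting $m_t=m$ in Step 2 changes the ATE by $\pm\langle m,g\rangle$. We use two facts.

- If $m$ is a polynomial of degree at most $2D$ and bounded norm, then $C^{-D}m$ satisfies the derivative restrictions. This follows from (S2) and Cauchy's estimate.
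- If $m$ has bounded norm and $\Pi_Dm=0$, then $\|\pi_tm\|_*\le(C/D)^{D/\lambda}$. This follows from (S5) and (S1), because only the Taylor tail of $Kh$ contributes to $\int\pi_tm\,Kh\,d\mu$.

First let $m$ be $(\Pi_{2D}-\Pi_D)g$, normalized if it is nonzero, and take $n=\lfloor D^{D/\lambda}\rfloor$. The two facts and (S7) show that $(\Pi_{2D}-\Pi_D)g$ has norm at most $C^DD^{-\beta D/\lambda}$. Polynomials are dense, so summing over $D,2D,4D,\dots$ shows that $g-\Pi_Dg$ has norm at most $D^{-cD}$ for large $D$.

Now let $n$ be arbitrary. Take $\psi$ from (S6), put $m=\psi/\pi_t$, and let $D=\lceil C_1L/\log L\rceil$ with $C_1$ large. Then
$$\langle\Pi_Dm,g\rangle=\Delta_n(g)+O(1/n),\qquad\|\pi_t\Pi_Dm\|_*=O(n^{-1/2}).$$
Using $C^{-D}\Pi_Dm$ in the two-point argument gives $\Delta_n(g)\le n^{-\beta+o(1)}$. This holds for both values of $t$, so the claim in Step 3 applies to every positive exponent smaller than $\beta$. ∎

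### S5 Proof of Theorem 2

After a linear change of variables, $\Sigma=I$. Suppress $u$. For quadratic $P$ with $\|H\|<1$, completing the square in (1) gives
$$w_P(x+y)=e^{P(x)}\,\frac{dN(\nabla P(x),\,I+H)}{dN(0,I)}(y).\tag{S9}$$
Hence $Ew_P(x+\epsilon)=e^{P(x)}$. If $\|H\|\le1-c$ and the coefficients of $P$ are bounded, then (S9) also gives
$$w_P(x+y)\le C\exp\{(\tfrac14-c')|y|^2\},\qquad x\in\mathcal X,\tag{S10}$$
for some $c'>0$. The right side is square integrable under $N(0,I)$.

**Part (1).** Let $P=\operatorname{logit}\pi$. Under the stated sufficient condition, the estimator
$$\mathbb P_n\big[TY(1+w_{-P})-(1-T)Y(1+w_P)\big]$$
is unbiased by (S9) and has variance $O(1/n)$ by (S10).

Conversely, suppose that $R_n=O(n^{-1/2})$. Theorem 1 gives $k(\pi)\le2$. By (S8), there is a bounded sequence $h_n$ with $Kh_n\to r$ in $L^1(\mu)$. A weak limit point $h$ satisfies $Kh=r$. This is the range condition of van der Vaart (1991).

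For almost every $u$, we therefore have $Kh=e^P$ on all of $\mathbb C^p$, and $Eh(x_0+\epsilon)^2<\infty$ for some $x_0\in\mathcal X$. The Cauchy–Schwarz inequality gives
$$|Kh(x_0+z)|=\big|E\{h(x_0+\epsilon)e^{z^\top\epsilon-z^\top z/2}\}\big|\le\{Eh(x_0+\epsilon)^2\}^{1/2}e^{|z|^2/2}.$$
Polynomials are dense in this $L^2$ space, and $K$ maps polynomials to polynomials. Applying the inequality to $h$ minus an approximating polynomial shows that
$$|e^{P(x_0+z)}|=o(e^{|z|^2/2})\quad\text{as }|z|\to\infty .$$
Let $v$ be a unit eigenvector of $H$. An eigenvalue of at least $1$ contradicts this bound along one of the two real rays $z=\pm tv$. An eigenvalue of at most $-1$ contradicts it along $z=itv$. Thus $\|H\|<1$.

**Part (2).** Suppose that $k(\pi)\le2$ and $\kappa\le1$. Weight the controls in proportion to $w_{(1-\eta_n)P}$ and the treated in proportion to $w_{-(1-\eta_n)P}$. Let $\eta_n\downarrow0$ so slowly that the second moments of these weights are $o(n)$. Then (S9) and Chebyshev's inequality give the required convergence.

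Conversely, suppose that the controls can be positively reweighted. Put
$$h_n(z^*)=\sum_iE(w_i\mid T_i=0,Z_i^*=z^*)\ge0 .$$
The expectation of $\sum_{i:T_i=0}w_ig(Z_i)$ is $\int g\,\pi_0Kh_n\,d\mu$. By bounded convergence, $Kh_n$ converges weakly in $L^1(\mu)$ to $r/\Pr(T=1)$. By Mazur's lemma, we may pass to convex combinations that converge in norm. Along a subsequence, they converge in $L^1(\mathcal X)$ for almost every $u$.

Fix such a $u$. The functions
$$e^{|x|^2/2}Kh_n(x)=\int e^{w^\top x}h_n(w)f(w)\,dw$$
are Laplace transforms of nonnegative measures. They are convex, so their $L^1$ convergence is locally uniform in the interior of $\mathcal X$. The measures therefore have bounded masses and are tight, and $e^{w^\top x}$ is uniformly integrable for each interior $x$. Passing to a weak limit shows that $e^{|x|^2/2}r(x)$ is, almost everywhere on $\mathcal X$, a positive multiple of a moment generating function.

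We now use two classical theorems (Lukacs, 1970), which extend to random vectors by taking projections. Marcinkiewicz's theorem says that a cumulant generating function that is a polynomial has degree at most two. This excludes $3\le k(\pi)<\infty$, and the same argument applies to the treated.

If both groups can be positively reweighted, then $e^{|x|^2/2}r$ and $e^{|x|^2/2}/r$ are both multiples of moment generating functions. Their product is the moment generating function of $N(0,2I)$. Cramér's theorem says that independent summands of a normal vector are normal, possibly degenerate. So $\log r$ is at most quadratic. The covariance matrices of the two summands are $I+H$ and $I-H$, which gives $\|H\|\le1$. ∎

### S6 Proof of Theorem 3

On $\Theta$, the Jacobian of $\Psi$ is $E\{(1-T)e^{\theta^\top b}bb^\top\}\succeq cI$. Since $\Theta$ is convex and $\Psi(\theta_0)=0$, we have $|\Psi(\theta)|\ge c|\theta-\theta_0|$. The definition of $\hat\theta$ then gives
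$$|\hat\theta-\theta_0|\le C\sup_\Theta|\Psi_n-\Psi| .\tag{S11}$$
By Lemma 2, (S4) and the truncation bound $C^d/d!$, the right side has expectation at most $n^{-a_k+o(1)}$.

The same bound holds for the supremum over $\Theta$ of the difference between
$$\mathbb P_n\big[TY-(1-T)Y\{e_d(\theta^\top b)\}^\sharp\big]\quad\text{and}\quad E\big[TY-(1-T)Ye^{\theta^\top b}\big].$$
The latter is Lipschitz in $\theta$. We also have $\Pr(T=1)\ge c_0$ and $|\tau_{EB}|\le2$. The error of the truncated ratio $\hat\tau$ is therefore at most a constant times the sum of the errors in its numerator and denominator. This proves the upper bound in part (1).

For optimality, choose $\theta_0\in\Theta$ such that $\theta_0^\top b$ is a nonzero multiple of $x_1^k$, and apply Theorem 1 for the ATT.

For part (2), differentiating $w_{\theta^\top b}(x+y,u)$ in $\theta$ multiplies it by a polynomial in $y$ with bounded coefficients. By (S10), the weight and its first two derivatives have a common square-integrable envelope. We may therefore differentiate under the expectation in (S9), which gives $E(\nabla_\theta w_{\theta^\top b}\mid Z)=e^{\theta^\top b}b$.

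Both empirical functions above are now unbiased. They are averages over classes that are Lipschitz in a bounded finite-dimensional parameter, with square-integrable envelopes and Lipschitz constants. Their expected uniform deviations are $O(n^{-1/2})$ (van der Vaart, 1998, Example 19.7 and Corollary 19.35). The rest of the argument is unchanged. ∎

### S7 Proof of Theorem 4

**Upper bounds.** The coefficient of $t^j/j!$ in $N_d$ is at most $2^{-j}$ and tends to $2^{-j}$. Thus $N_d(t)\to e^{t/2}$ locally uniformly, together with its derivative. We use Hermite's remainder formula (see Baker and Graves-Morris, 1996):
$$e^tN_d(-t)-N_d(t)=\frac{(-1)^dt^{2d+1}}{(2d)!}\int_0^1e^{ty}y^d(1-y)^d\,dy .\tag{S12}$$
For our choice of $d$, this is at most $C^d/(2d)!=n^{-\tilde a_k+o(1)}$ in absolute value on bounded sets.

Let $\Phi(\theta)=E(S_\theta b)$ and $P=\theta_0^\top b$. For large $d$, the Jacobian of $\Phi$ on $\Theta$ is
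$$E\big[\{(1-T)N_d'(\theta^\top b)+TN_d'(-\theta^\top b)\}bb^\top\big]\succeq cI .$$
Under $\mathcal M_{ps}$,
$$E(S_{\theta_0}\mid Z)=\pi_0\{N_d(P)-e^PN_d(-P)\},$$
so $|\Phi(\theta_0)|\le n^{-\tilde a_k+o(1)}$ by (S12). Arguing as for (S11),
$$|\tilde\theta-\theta_0|\le C\Big\{|\Phi(\theta_0)|+\sup_\Theta\big|\mathbb P_n(S_\theta b)^\sharp-\Phi(\theta)\big|\Big\}.$$
Apply Lemma 2 with $a=\tilde a_k/2$. Since $-\frac12+\frac12\tilde a_k(k/\lambda-1)_+=-\tilde a_k$, this proves the upper bound in part (1).

If $m_1=m_0+\tau$, then
$$-E(YS_{\theta_0})=\tau E\{TN_d(-P)\}-E\{m_0(Z)S_{\theta_0}\}.$$
The last term is at most $n^{-\tilde a_k+o(1)}$ in absolute value, and $E\{TN_d(-P)\}\ge c$. The population numerator and denominator of $\tilde\tau$ are Lipschitz in $\theta$, uniformly in $d$. Lemma 2 and the ratio argument of Section S6 give the upper bound in part (2).

**Lower bounds.** If $k\le\lambda$, perturbing $\theta_0$ or $\tau$ by $cn^{-1/2}$ gives the result, even when $X$ is observed. So let $k>\lambda$.

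Take $U$ independent of all other variables and suppress it. Fix an interior point $\theta_0$ of $\Theta$ such that $P=\theta_0^\top b$ depends only on $x$ and has degree $k$. Put $r=e^P$, and fix $\beta\in(\tilde a_k,1/2)$.

We claim that, for all large $n$ and all $h_0,h_1\in L^2(\bar f)$,
$$n^{-\beta}\int_{\mathcal X}|Kh_1|\le\int_{\mathcal X}|Kh_0-rKh_1|+n^{-1/2}\big(\|h_0\|+\|h_1\|\big).\tag{S13}$$
Suppose that this fails for infinitely many $n$, and normalize so that $\int_{\mathcal X}|Kh_1|=1$. By (S5), Lemma 5 applies with $A=Kh_0$, $B=Kh_1$ and $\gamma_1=\gamma_2=1/2-\beta$. It gives $\beta(k-\lambda)\le\lambda(1-2\beta)$, that is, $\beta\le\tilde a_k$. This contradiction proves (S13).

Let $g$ be any measurable function with $|g|\le n^{-\beta}$. Consider the subspace of triples
$$\big(Kh_0-rKh_1,\ n^{-1/2}h_0,\ n^{-1/2}h_1\big)\in L^1(\mathcal X)\times L^2(\bar f)\times L^2(\bar f),$$
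equipped with the sum of the three norms. By (S13), the functional $\int_{\mathcal X}gKh_1$ has norm at most one on this subspace. Extend it by the Hahn–Banach theorem, and let $\psi$ represent its first component. Setting $h_1=0$ and then $h_0=0$ gives
$$|\psi|\le1,\qquad\|\psi\|_*\le n^{-1/2},\qquad\|g+r\psi\|_*\le n^{-1/2}.\tag{S14}$$

*Constant effect.* Take $g=n^{-\beta}\pi_1$. For a small constant $c$, set
$$m_0=c\psi/\pi_0,\qquad m_1=m_0+cn^{-\beta}.$$
Then $\pi_0m_0=c\psi$ and $\pi_1m_1=c(g+r\psi)$. By (S7) and (S14), the chi-squared divergence from the law with $m_0=m_1=0$ is $O(1/n)$. Both laws have constant effects, and the effects differ by $cn^{-\beta}$.

*Coefficients.* Let $Y=0$. Let $Q$ be any monomial of degree at most $k$. For a small constant $c$ and a sufficiently smaller constant $c'$, put
$$r_1=r\exp(c'n^{-\beta}Q),\qquad q=\frac1{1+r_1},\qquad g=\frac{(r-r_1)q}{c},$$
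so that $|g|\le n^{-\beta}$. Take $\psi$ from (S14). Specify two laws of $(T,X)$ by their $\mu$-subdensities on $T=0$ and $T=1$:
$$(q,\ r_1q)\qquad\text{and}\qquad M^{-1}\big(q+c\psi,\ r(q+c\psi)\big),$$
where $M$ is the normalizing constant.

Before normalization, the two pairs differ by $(c\psi,\,c(g+r\psi))$. Since $|\int_{\mathcal X}v|\le\|v\|_*$ for bounded $v$, (S14) gives $M=1+O(n^{-1/2})$. The functions $q$ and $r_1q$ are bounded away from zero, so (S14) also shows that the observed laws have chi-squared divergence $O(1/n)$.

For small $c$ and large $n$, both covariate densities lie in $[1/2,2]$, and both laws belong to $\mathcal M_{ps}$. Their odds are $r_1$ and $r$, so their coefficients of $Q$ differ by $c'n^{-\beta}$.

In both problems, the two-point inequality gives a risk of at least a constant times $n^{-\beta}$. Letting $\beta\downarrow\tilde a_k$ completes the proof. ∎

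## References

Baker, G. A. and P. Graves-Morris (1996): *Padé Approximants*, 2nd ed., Cambridge University Press.

Butucea, C. and F. Comte (2009): "Adaptive estimation of linear functionals in the convolution model and applications," *Bernoulli*, 15, 69–98.

Butucea, C. and M.-L. Taupin (2008): "New M-estimators in semi-parametric regression with errors in variables," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 44, 393–421.

Cai, T. T. and M. G. Low (2011): "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional," *Annals of Statistics*, 39, 1012–1041.

Donoho, D. L. and R. C. Liu (1991): "Geometrizing rates of convergence, II," *Annals of Statistics*, 19, 633–667.

Fan, J. (1991): "On the optimal rates of convergence for nonparametric deconvolution problems," *Annals of Statistics*, 19, 1257–1272.

Friedman, J., T. Hastie, and R. Tibshirani (2000): "Additive logistic regression: a statistical view of boosting," *Annals of Statistics*, 28, 337–407.

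Hainmueller, J. (2012): "Entropy balancing for causal effects: A multivariate reweighting method to produce balanced samples in observational studies," *Political Analysis*, 20, 25–46.

Huang, Y. and C. Y. Wang (2001): "Consistent functional methods for logistic regression with errors in covariates," *Journal of the American Statistical Association*, 96, 1469–1482.

Imai, K. and M. Ratkovic (2014): "Covariate balancing propensity score," *Journal of the Royal Statistical Society: Series B*, 76, 243–263.

Lepski, O., A. Nemirovski, and V. Spokoiny (1999): "On estimation of the $L_r$ norm of a regression function," *Probability Theory and Related Fields*, 113, 221–253.

Levin, B. Ya. (1964): *Distribution of Zeros of Entire Functions*, American Mathematical Society.

Lockwood, J. R. and D. F. McCaffrey (2016): "Matching and weighting with functions of error-prone covariates for causal inference," *Journal of the American Statistical Association*, 111, 1831–1839.

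Lukacs, E. (1970): *Characteristic Functions*, 2nd ed., Griffin.

McCaffrey, D. F., J. R. Lockwood, and C. M. Setodji (2013): "Inverse probability weighting with error-prone covariates," *Biometrika*, 100, 671–680.

Miles, C. H., L. Valeri, and B. Coull (2024): "Measurement error-robust causal inference via constructed instrumental variables," arXiv:2406.00940.

Polyanskiy, Y. and Y. Wu (2019): "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens," arXiv:1902.05616.

Rosenbaum, P. R. and D. B. Rubin (1983): "The central role of the propensity score in observational studies for causal effects," *Biometrika*, 70, 41–55.

Stefanski, L. A. (1989): "Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models," *Communications in Statistics: Theory and Methods*, 18, 4335–4358.

Stefanski, L. A. and R. J. Carroll (1987): "Conditional scores and optimal scores for generalized linear measurement-error models," *Biometrika*, 74, 703–716.

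Taupin, M.-L. (2001): "Semi-parametric estimation in the nonlinear structural errors-in-variables model," *Annals of Statistics*, 29, 66–93.

Tsiatis, A. A. and Y. Ma (2004): "Locally efficient semiparametric estimators for functional measurement error models," *Biometrika*, 91, 835–848.

van der Vaart, A. W. (1991): "On differentiable functionals," *Annals of Statistics*, 19, 178–204.

van der Vaart, A. W. (1998): *Asymptotic Statistics*, Cambridge University Press.

Wen, X. and Y. Yan (2024): "Covariate balancing with measurement error," arXiv:2406.09163.

Yang, K. and Y. Wu (2026): "Exact global minimax risk near nonidentification," arXiv:2610.32546.

Zhao, Q. (2019): "Covariate balancing propensity score by tailored loss functions," *Annals of Statistics*, 47, 965–993.

Zhao, Q. and D. Percival (2017): "Entropy balancing is doubly robust," *Journal of Causal Inference*, 5, 20160010.
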